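# The Privacy–Accuracy Trade-off in Distributed Computation Beyond the Average

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zero-sum masks let a network compute an exact average while a semi-honest coalition that is not a vertex cut learns almost nothing else. This paper determines what the same requirement costs for other functions. Leakage is the KL-divergence between a coalition's views of two input vectors with the same output, per unit of squared distance. Consider $n\ge4$ agents on a 2-connected network, with inputs in compact convex sets, and a scalar real-analytic function whose gradient in each agent's input never vanishes. We prove that the least leakage of a finite interactive protocol with root-mean-square error $\eta\to0$ is $0$, $\Theta(\log(1/\eta))$ or $\Theta(1/\eta)$, and we identify the three classes of functions. On 3-connected networks, the gap between $O(\log(1/\eta))$ and $\Theta(1/\eta)$ extends to vector-valued analytic functions with full-rank Jacobian in each input. For smooth strongly convex distributed optimization, with fixed dimension and regularity constants, we obtain leakage $O(\log(1/\eta)/n)$. On 2-connected networks this is optimal in both $n$ and $\eta$, already for an average with private weights.

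*Keywords:* Privacy, average consensus, distributed optimization, semi-honest agents, lower bounds, Fisher information.

## 1. INTRODUCTION

Differentially private consensus trades accuracy for privacy (Huang et al. (2012); Nozari et al. (2015)). Gupta et al. (2017) showed that this trade-off disappears if the agents only wish to hide what the average does not already reveal. Their Gaussian masks cancel in the sum. For any coalition that is not a vertex cut, the views of two input vectors with equal sums are then within KL-divergence $\epsilon\|x-x'\|^2$, where $\epsilon$ can be made arbitrarily small. In applications, however, averaging is usually a step towards something else, such as an estimate or a minimizer. This raises the question of whether the trade-off returns for those tasks, and at what rate.

The closest work is Gupta et al. (2020), which uses the same measure for distributed optimization. It protects the coefficients of one degree in the local costs, among costs for which the sum of those coefficients is fixed. Its authors name the goal of revealing nothing but the minimizer, and relax it because of its difficulty. Yu et al. (2026) bound the mutual information leaked by exact maximum and median computation over unsecured channels. Neither work determines how leakage depends on accuracy.

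The theory of multi-party computation without an honest majority mostly asks whether a function on a finite domain can be computed privately at all (Chor and Kushilevitz (1991); Kushilevitz (1992); Maji et al. (2009)). We borrow its method of splitting the agents into two sides. The principle that an approximation should reveal no more than the exact value is due to Feigenbaum et al. (2006). These results do not give the rates considered here.

*Paper Contribution:* Let $\epsilon^*(\eta)$ be the least leakage at error $\eta$. For a scalar function $F$ on a 2-connected network, under the assumptions below, Theorem 13 gives the following complete classification.

| Form of $F$ | $\epsilon^*(\eta)$ |
|---|---|
| Explicit average: $F=\Psi\big(\sum_{i\ne\ell}\varphi_i(x_i),x_\ell\big)$ | $0$ |
| Any other implicit average: locally $\sum_i\varphi_i(x_i,F)=0$ | $\Theta(\log(1/\eta))$ |
| Every other function | $\Theta(1/\eta)$ |

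Thus the functions with less than polynomial leakage are exactly the regular solutions of a sum of local equations. This is the form of the optimality condition in distributed optimization. Theorem 14 proves the same statement for vector-valued $F$ on 3-connected networks.

For smooth strongly convex costs that depend on the inputs in a Lipschitz manner, Theorem 4 gives leakage $O(\log(1/\eta)/n)$ with explicit constants. It protects the curvature of the costs as well as their affine terms. Corollary 7 gives a matching lower bound for quadratic costs on 2-connected networks.

The upper bounds use only masked sums and noisy announcements. The lower bounds allow any finite number of rounds and real messages of unlimited precision. The main technical step is Theorem 6, which shows that leakage pays for every increase in the *logarithm* of the posterior Fisher information.

The following **assumptions** are in force.

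**A1**: There are $n\ge4$ agents on a known, connected, undirected network with secure links.

**A2**: The agents follow the protocol. Coalitions have unlimited computing power.

**A3**: The agents' private coins are independent. There is no trusted setup.

**A4**: The input $x_i$ lies in a compact convex set $X_i\subset\mathbb R^{d_i}$ with nonempty interior. The target $F:O\to\mathbb R^m$ is real-analytic on a product $O$ of open convex sets $O_i\supset X_i$. Its Jacobian in each $x_i$ has rank $m$ everywhere.

## 2. NOTATIONS AND REQUISITES

Write $X=\prod_iX_i$. The Jacobian of $F$ in $x_i$ is $F_i$, and $D^2F[v,w]$ is the second derivative in directions $v,w$. For a set $A$ of agents, $K_A(x)$ is the space of vectors in $\ker DF(x)$ supported on the inputs of $A$. Norms are Euclidean, operator or $L^2$ norms, as appropriate. $H^1$ is the Sobolev space of $L^2$ functions with weak gradient in $L^2$. Positive constants $c,C$ may depend on $F$, $X$ and the network, but not on $\eta$ or the protocol.

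### *2.1 Probability & Information Theory*

The Hellinger distance $d_H(P,Q)=\|\sqrt p-\sqrt q\|$ satisfies

$$d_{TV}(P,Q)\le d_H(P,Q)\le\sqrt{D_{KL}(P\|Q)}.\tag{1}$$

We use the chain rule and the data-processing inequality for $D_{KL}$ freely.

The symbols $N_i,N_{ik}$ denote independent standard Gaussian vectors. A *Student vector* $\vartheta\in\mathbb R^m$ has independent coordinates with density $\frac2\pi(1+t^2)^{-2}$, which has mean $0$ and variance $1$. For one coordinate $t$, Jensen's inequality and symmetry give

$$E\log\frac{1+(t+s)^2}{1+t^2}\le\log(1+s^2).$$

Hence, for $s\in\mathbb R^m$,

$$D_{KL}(\eta\vartheta\,\|\,\eta\vartheta-s)\le2m\log\big(1+\|s\|^2/\eta^2\big).\tag{2}$$

### *2.2 Graph Theory*

The network is $\mathcal G=(\mathcal V,\mathcal E)$. A coalition $T\subsetneq\mathcal V$ is *admissible* if $\mathcal G-T$ is connected. The empty coalition models an eavesdropper on the public messages. Let $\mu$ be the least nonzero Laplacian eigenvalue over all connected induced subgraphs.

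A *bond* is a partition $(A,B)$ of $\mathcal V$ into two nonempty connected sets. Both sides of a bond are admissible. Any two disjoint connected sets extend to a bond, by repeatedly attaching an unassigned neighbor to one of them. A 2-connected graph has a bond with any prescribed side sizes (Lovász (1977)).

### *2.3 Protocols and Target Functions*

A *protocol* is a finite sequence of steps. In each step a designated agent sends a message to a neighbor or announces it publicly. The message lies in a standard Borel space and is a Borel function of the sender's input, coins and received messages. The last message is a public estimate $\hat Z$. The protocol has *error* $\eta$ if $E\|\hat Z-F(x)\|^2\le\eta^2$ for all $x\in X$.

The view of $T$ consists of its inputs, its coins, the messages it receives, and all public messages. Its law is $\mathrm{View}_T(x)$.

*Definition 1.* (*leakage*) Inputs $x,x'\in X$ are *$T$-companions* if $x_T=x'_T$ and $F(x)=F(x')$. A protocol has *leakage* $\epsilon$ if

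$$D_{KL}\big(\mathrm{View}_T(x)\,\|\,\mathrm{View}_T(x')\big)\le\epsilon\|x-x'\|^2$$

for all admissible $T$ and all $T$-companions. The infimum of such $\epsilon$ over protocols with error $\eta$ is $\epsilon^*(\eta)$.

For the average, this is the $(\delta,\epsilon)$-distinguishability of Gupta et al. (2017), required for every $\delta$ as in their Theorem 4.

*Definition 2.* (*explicit average*) A scalar $F$ is an *explicit average* if

$$F(x)=\Psi\Big(\sum_{i\ne\ell}\varphi_i(x_i),\,x_\ell\Big)\quad\text{on }X$$

for some agent $\ell$ and continuous real functions $\varphi_i,\Psi$, with $\Psi$ injective in its first argument.

*Definition 3.* (*implicit average*) $F$ is an *implicit average* if, for each $x^0\in X$, there is a smooth $\mathbb R^m$-valued function $\Phi(x,z)=\sum_i\varphi_i(x_i,z)$ near $(x^0,F(x^0))$ with $\partial_z\Phi$ invertible and $\Phi(x,F(x))=0$.

## 3. PRIVACY MECHANISMS

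The building block is the *masked sum* of Gupta et al. (2017). To add vectors $y_i\in\mathbb R^m$, each agent $i$ sends a fresh $r_{ij}\sim\mathcal N(0,\sigma^2I)$ to each neighbor $j$. It then announces $y_i+\sum_j(r_{ji}-r_{ij})$. These values add up to $\sum_iy_i$. Running an exact average consensus algorithm on them reveals no more than announcing them. We take $\sigma=1$ unless stated otherwise.

### *3.1 Explicit Averages*

Let $M$ exceed the length of the range of $S=\sum_{i\ne\ell}\varphi_i(x_i)$.

(1) Compute a masked sum in $\mathbb R/M\mathbb Z$ with uniform $r_{ij}$, as in Gupta et al. (2019). Agent $i\ne\ell$ contributes $\varphi_i(x_i)$, and agent $\ell$ contributes a uniform secret pad.

(2) Agent $\ell$ removes the pad, recovers $S$, and announces $\Psi(S,x_\ell)$.

### *3.2 Implicit Averages*

Near each $x^0\in X$, normalize $\Phi$ so that $\partial_z\Phi=I$ at $(x^0,F(x^0))$. Choose a product neighborhood $U$ of $x^0$ and a closed ball $Z\supset F(U)$ such that

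$$\Phi(x,F(x))=0,\qquad\|\partial_z\Phi(x,z)-I\|\le\tfrac14\qquad(x\in U,\ z\in Z).\tag{3}$$

Using cutoffs, extend each $\varphi_i$ to a smooth compactly supported function without affecting (3). Call $(U,Z,\Phi)$ a *chart*. By compactness, there are finitely many charts and a $\rho>0$ such that each closed $2\rho$-ball of $X$ lies in one of them.

Let $\eta\le1/2$ and $\gamma^2=c_0/\log(1/\eta)$. Fix the constant $c_0$ so small that $\Pr(\gamma\|(N_i)_i\|>\rho)\le\eta^2$.

(1) Each agent announces $x_i+\gamma N_i$. Let $\bar x$ be the projection of the announced vector onto $X$. Select the first chart containing the $2\rho$-ball of $X$ about $\bar x$. Let $z_0$ be the center of its ball $Z$.

(2) Each agent draws one Student vector $\vartheta_i$.

(3) For $0\le k<\kappa=\lceil\log_2(1/\eta)\rceil$, compute the masked sum $S_k$ of
$$\varphi_i(x_i,z_k)+\eta\vartheta_i+2^{-k}N_{ik}.$$
Let $z_{k+1}$ be the projection of $z_k-S_k$ onto $Z$.

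(4) Output $z_\kappa$.

### *3.3 General Functions*

(1) Each agent announces $x_i+\sqrt\eta\,N_i$. Let $\bar x$ be the projection of the announced vector onto $X$.

(2) Compute the masked sum $S$ of $F_i(\bar x)(x_i-\bar x_i)+\eta\vartheta_i$, where the $\vartheta_i$ are Student vectors.

(3) Output $F(\bar x)+S$.

### *3.4 Strongly Convex Costs*

In this subsection the following conditions replace A4. Agent $i$ has a cost $h_i(z;x_i)$ that is $C^2$ in $z\in\mathbb R^m$. The Hessian of $\frac1n\sum_ih_i$ lies between $\alpha I$ and $\beta I$, with $\alpha>0$. Its minimizer $F(x)$ has norm at most $R$. The maps $x_i\mapsto\nabla h_i(0;x_i)$ are Lipschitz, and

$$\|\nabla^2h_i(z;x_i)-\nabla^2h_i(z;x_i')\|\le\Lambda\|x_i-x_i'\|\quad\text{for all }z.$$

For $0<\eta<R$, put

$$r_k^2=R^2\Big(1-\frac{\alpha}{2\beta}\Big)^k,\qquad\nu_k^2=\frac{\alpha\beta n\,r_k^2}{2m},\qquad\kappa=\Big\lceil\frac{4\beta}\alpha\log\frac R\eta\Big\rceil.$$

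(1) Start from $z_0=0$.

(2) For $0\le k<\kappa$, compute the masked sum $S_k$ of $\nabla h_i(z_k;x_i)+\nu_kN_{ik}$. Set $z_{k+1}=z_k-S_k/(\beta n)$.

(3) Output $z_\kappa$.

*Remark 1.* Geometrically decaying noise goes back at least to Huang et al. (2012). It suffices here because the total gradients of two companions agree at their common minimizer, so their difference decays as fast as the noise. Asi et al. (2022) exploit a related effect under an interpolation assumption, which is not needed here.

## 4. PRIVACY ANALYSIS (OF THE MECHANISMS)

Fix an admissible $T$ and put $H=\mathcal V\setminus T$. Fix $T$-companions $x,x'$, and write $\delta=\|x-x'\|$ and $z^*=F(x)$.

*Lemma 1.* Let $y,y'$ agree on $T$, and let $\nu\ge0$. The divergence between the views of the masked sums of $y_i+\nu N_i$ and of $y_i'+\nu N_i$ is at most

$$\frac{\|\sum_i(y_i-y_i')\|^2}{2|H|\nu^2}+\frac{\|y-y'\|^2}{4\sigma^2\mu},$$

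where $0/0=0$.

**Proof.** Condition on the coins of $T$ and on the $r_{ij}$ of edges meeting $T$. Subtract these masks from the honest announcements. What remains is Gaussian, with mean $y_H$ and covariance $(\nu^2I+2\sigma^2L_H)\otimes I_m$. Here $L_H$ is the Laplacian of the connected graph $\mathcal G-T$. Split $y-y'$ into its component in the kernel of $L_H$ and the orthogonal component, and apply the formula for the divergence between Gaussians. ■

*Lemma 2.* In Subsections 3.2 and 3.3, fix the outcome of Step (1) and any $s\in\mathbb R^m$. Compare a run on $x$ with a run on $x'$ that uses the same Student vectors, and in which one honest agent $j$ adds an extra $s$ to each of its summands. The divergence between the true remaining views is at most the expected divergence between these two runs, plus $2m\log(1+\|s\|^2/\eta^2)$.

**Proof.** Reveal all $\eta\vartheta_i$ to the coalition, except that on input $x'$ reveal $\eta\vartheta_j-s$ in place of $\eta\vartheta_j$. Apply the chain rule and (2). ■

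*Theorem 3.* *Under A1–A4:*

*(i) if $F$ is an explicit average, it has a protocol with error $0$ and leakage $0$;*

*(ii) if $F$ is an implicit average, then $\epsilon^*(\eta)=O(\log(1/\eta))$;*

*(iii) in all cases, $\epsilon^*(\eta)=O(1/\eta)$.*

**Proof.** (i) Since $H$ is connected, its internal masks are uniform on the zero-sum subgroup of $(\mathbb R/M\mathbb Z)^H$. So the view in Step (1) depends on the honest inputs only through the law of the honest total. If $\ell\in H$, this total is uniform. If $\ell\in T$, it is the same for both companions, because $\Psi$ is injective. The last message is $z^*$ in both runs.

In (ii) and (iii) it suffices to obtain error $C\eta$ and then rescale $\eta$.

(ii) The event $\mathcal A=\{\|\bar x-x\|\le\rho\}$ fails with probability at most $\eta^2$. On $\mathcal A$, the map $z\mapsto z-\Phi(x,z)$ is $\frac14$-Lipschitz on $Z$ and fixes $z^*\in Z$. The conditional root-mean-square errors $e_k$ therefore satisfy

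$$e_{k+1}\le e_k/4+2\sqrt{nm}\,2^{-k}.$$

Off $\mathcal A$ the error is bounded by a constant. Hence

$$E\|z_k-z^*\|^2\le C4^{-k}\qquad(k\le\kappa),\tag{4}$$

which gives error $C\eta$.

Step (1) contributes divergence $\delta^2/(2\gamma^2)\le C\delta^2\log(1/\eta)$. For the remaining steps put $\Delta(z)=\Phi(x,z)-\Phi(x',z)$, and use Lemma 2 with $s=\Delta(z^*)$. In every chart,

$$\|s\|\le C\delta,\qquad\|\Delta(z)-s\|\le C\delta\|z-z^*\|.$$

By Lemma 1 and (4), round $k$ contributes at most $C\delta^2(4^kE\|z_k-z^*\|^2+1)\le C\delta^2$. There are $O(\log(1/\eta))$ rounds.

It remains to bound $E\log(1+\|s\|^2/\eta^2)$. If $\delta\le\rho$, then on $\mathcal A$ both inputs lie in the selected chart, so $s=0$. The expectation is then at most $\eta^2\cdot C\delta^2/\eta^2=C\delta^2$. If $\delta>\rho$, it is at most $C\log(1/\eta)\le C\rho^{-2}\delta^2\log(1/\eta)$.

(iii) The Taylor remainder is at most $C\|x-\bar x\|^2$, so the error is $C\eta$. Step (1) contributes divergence $\delta^2/(2\eta)$. Use Lemma 2 with $s=DF(\bar x)(x-x')$. The two totals then agree, so the masked sum contributes at most $C\delta^2$ by Lemma 1.

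Since $F(x)=F(x')$, we have $\|s\|\le C\delta(\|\bar x-x\|+\delta)$. The inequality $\log(1+p+q)\le p+\sqrt q$ now gives

$$E\log\Big(1+\frac{\|s\|^2}{\eta^2}\Big)\le\frac{C\delta^2E\|\bar x-x\|^2}{\eta^2}+\frac{C\delta^2}\eta\le\frac{C\delta^2}\eta.\qquad■$$

*Theorem 4.* *Under A1–A3 and the conditions of Subsection 3.4, for $0<\eta<R$,*

$$\epsilon^*(\eta)\le\frac{\Lambda^2m}{\alpha^2n}\Big(4\log\frac R\eta+1\Big).$$

**Proof.** The noiseless step contracts distances to $z^*$ by the factor $1-\alpha/\beta$. The noise adds $m\nu_k^2/(\beta^2n)=\alpha r_k^2/(2\beta)$ to the mean-square error. By induction $E\|z_k-z^*\|^2\le r_k^2$, and $r_\kappa\le\eta$.

The total gradients for $x$ and $x'$ both vanish at $z^*$. Their difference at $z_k$ therefore has norm at most

$$\Lambda\|z_k-z^*\|\sum_{i\in H}\|x_i-x_i'\|\le\Lambda\sqrt{|H|}\,\delta\,\|z_k-z^*\|.$$

So the first term of Lemma 1 has expectation at most $\Lambda^2m\delta^2/(\alpha\beta n)$ in each round. The second has expectation $O(\delta^2/\sigma^2)$, because the law of $z_k$ does not depend on $\sigma$. Sum over the $\kappa$ rounds and let $\sigma\to\infty$. ■

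## 5. PRIVACY ANALYSIS (OF ARBITRARY PROTOCOLS)

Fix a bond $(A,B)$, and write $a=x_A$, $b=x_B$. Let the *transcript* $\tau$ consist of the public messages and the messages between the two sides. Denote its law by $P_{a,b}$.

The coins of the two sides remain independent given any initial part of $\tau$. So each message of $A$ is drawn from a kernel $Q_a(\cdot\mid\text{earlier messages})$ that does not depend on $b$, and similarly for $B$. Each side's view determines $\tau$. Hence leakage $\epsilon$ implies

$$F(a,b)=F(a',b)\ \Longrightarrow\ D_{KL}(P_{a,b}\|P_{a',b})\le\epsilon\|a-a'\|^2,\tag{5}$$

and the same holds with the sides exchanged. We call this a *two-party protocol with leakage $\epsilon$*.

*Definition 4.* The bond is *flat* if $D^2F(x)[v,w]=0$ for all $x\in O$, $v\in K_A(x)$ and $w\in K_B(x)$. It is *twisted at $x$* if the vectors

$$D^2F(x)[v,w],\qquad v\in K_A(x),\quad w\text{ supported on }B,$$

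span $\mathbb R^m$, and the same holds with the sides exchanged.

### *5.1 The Polynomial Bound*

*Lemma 5.* If some bond is not flat, then $\epsilon^*(\eta)=\Omega(1/\eta)$.

**Proof.** The orthogonal projections onto $K_A(x)$ and $K_B(x)$ are analytic in $x$. So flatness fails at some interior point $(a,b)$ of $X$, say for $v$ and $w$. Choose smooth curves $a_t,b_t$ through $a,b$, with tangents $v,w$, such that

$$F(a_t,b)=F(a,b_t)=F(a,b).$$

Then $F(a_t,b_t)-F(a,b)=t^2D^2F[v,w]+o(t^2)$. For small $\eta$ and $t=C\sqrt\eta$, its norm exceeds $4\eta$. The estimate is within $2\eta$ of its target with probability at least $3/4$. Hence $d_{TV}(P_{a,b},P_{a_t,b_t})\ge1/2$.

On these four inputs, the transcript density is a factor depending on the input of $A$ times a factor depending on the input of $B$. This gives the cut-and-paste identity of Bar-Yossef et al. (2004),

$$d_H(P_{a,b},P_{a_t,b_t})=d_H(P_{a_t,b},P_{a,b_t}).$$

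By (1), (5) and the triangle inequality through $P_{a,b}$, the right side is at most $Ct\sqrt\epsilon$. The left side is at least $1/2$. Thus $\epsilon\ge c/\eta$. ■

### *5.2 The Logarithmic Bound*

The preceding argument gives nothing for a flat bond. In that case we follow the protocol one message at a time.

*Theorem 6.* *Suppose a bond is twisted at an interior point $(a_0,b_0)$. Then every two-party protocol with error $\eta$ and leakage $\epsilon<\infty$ satisfies*

$$\eta\ge c\,e^{-C\epsilon}.$$

*The constants depend only on the function $F(a,b)$ and its domain near that point.*

**Proof.** *Step 1: an uncertainty inequality.* Choose smooth vector fields $\xi_j(a,b)$ forming a basis of $K_A$ near the point. Choose $\zeta_j(a,b)$ likewise for $K_B$. Differentiating $D_aF\,\xi_j=0$ in a direction $w$ supported on $B$ gives

$$D_aF\,\partial_w\xi_j=-D^2F[\xi_j,w].$$

Since the bond is twisted, the vectors $\xi_j$ and $\partial_{b_l}\xi_j$ span the whole $a$-space at $(a_0,b_0)$.

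We can therefore choose small balls $U\ni a_0$ and $V\ni b_0$ with the following property. For every unit vector $\omega$, one of the functions $\omega\cdot\xi_j$ or $\omega\cdot\partial_{b_l}\xi_j$ has absolute value at least $c$ throughout $U\times V$. We require the same with the sides exchanged. We also require that some $b$-derivative of the first coordinate of $F$ have absolute value at least $c$ on $U\times V$.

Let $g\in H^1(V)$ have compact support and norm $1$. If $\psi$ is smooth and $|\partial_l\psi|\ge c$ on $V$, integration by parts gives

$$c\le\Big|\int(\partial_l\psi)\,g^2\Big|\le2\|\psi g\|\,\|\nabla g\|.\tag{6}$$

This is the argument behind the van Trees inequality (Gill and Levit (1995)). Also $\|\nabla g\|\ge c$ by the Poincaré inequality. Applying these two facts to the two cases above, we get

$$M_g(a):=\sum_j\int_V\xi_j\xi_j^T\,g(b)^2\,db\ \succeq\ \frac{c}{\|\nabla g\|^2}\,I\qquad(a\in U).\tag{7}$$

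*Step 2: transcripts have densities.* Call $a,a'\in U$ *related* if $F(a,b)=F(a',b)$ for some $b\in V$. The flow of $\xi_j(\cdot,b)$ moves a point to related points. By (7), these fields, as $j$ and $b$ vary, span the $a$-space at every $a\in U$. By the inverse function theorem, compositions of their flows reach a neighborhood of $a$. So the equivalence relation generated by related pairs has open classes. As $U$ is connected, it has only one class.

Let $P^k_{a,b}$ be the law of the first $k$ messages, and put $\pi_k=P^k_{a_0,b_0}$. We claim that $P^k_{a,b}$ has the same null sets as $\pi_k$ for all $(a,b)\in U\times V$. Suppose this holds for $k$ and that $A$ speaks next. Then $P^{k+1}_{a,b}$ has the same null sets as $\pi_k\otimes Q_a$, whatever $b$ is. By (5), these null sets agree for related $a,a'$, and hence for all $a,a'$. The case of $B$ is the same, and the claim follows by induction.

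In particular, $\pi_k\otimes Q_a$ has a density with respect to $\pi_{k+1}$, which can be chosen jointly Borel in $a$ and the messages. The density $p_k(\tau\mid a,b)$ of $P^k_{a,b}$ is a product of such factors. It is thus a function of $(\tau,a)$ times a function of $(\tau,b)$.

*Step 3: leakage bounds an energy.* Fix $\chi_A\in C_c^\infty(U)$ and $\chi_B\in C_c^\infty(V)$ of norm $1$. Draw $(a,b)$ from the prior density $\chi_A^2\chi_B^2$, taking $\chi_A,\chi_B\ge0$. After $k$ messages, the posterior density has the form $f(a)^2g(b)^2$. Here $f,g\ge0$ have norm $1$ and compact support. Using weak derivatives, define

$$\mathcal D_k=\sum_j\|\xi_j\cdot\nabla_a(fg)\|^2+\sum_j\|\zeta_j\cdot\nabla_b(fg)\|^2.$$

By (1) and (5), the map $(a,b)\mapsto\sqrt{p_k}\in L^2(\pi_k)$ is $C\sqrt\epsilon$-Lipschitz along the flows of the $\xi_j$ and $\zeta_j$. So the difference quotients of $\chi_A\chi_B\sqrt{p_k}$ along these flows have norm at most $C\sqrt{1+\epsilon}$ in $L^2(\pi_k\otimes da\,db)$. Their weak limits are the corresponding weak derivatives, for almost every $\tau$. Moreover, $\chi_A\chi_B\sqrt{p_k}$ equals $fg$ times the square root of the marginal density of $\tau$. Therefore

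$$E\,\mathcal D_k\le C(1+\epsilon)\quad\text{for every }k.\tag{8}$$

*Step 4: the effect of one message.* We show by induction that $f,g\in H^1$ almost surely, and we track

$$J_k=\|\nabla f\|^2+\|\nabla g\|^2.$$

This is one quarter of the Fisher information of the posterior. Fix the first $k$ messages $\tau$, outside a null set. Suppose $A$ speaks next; the other case is symmetric.

Let $\mathcal H=L^2(Q_{a_0}(\cdot\mid\tau))$. Let $r(a)\in\mathcal H$ be the square root of the density of the next message. It is a unit vector for almost every $a$. Put $u(a)=f(a)r(a)$.

By (8) for $k+1$, each $g\,\xi_j\cdot\nabla u$ lies in $L^2(U\times V;\mathcal H)$. Multiply it by $g\xi_j$, integrate over $b$, and sum over $j$. This shows that the distribution $M_g\nabla u$ lies in $L^2$. The matrix $M_g$ is smooth in $a$, and by (7) it has a bounded inverse. Hence $u\in H^1(U;\mathcal H)$.

Differentiating $f^2=\langle u,u\rangle$ gives $\nabla f=\langle r,\nabla u\rangle$ where $f>0$. Where $f=0$, both $\nabla f$ and $\nabla u$ vanish almost everywhere. Thus

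$$\nabla u=r\,\nabla f+W,\qquad\text{with each component of }W(a)\text{ orthogonal to }r(a).\tag{9}$$

Let $u_t(a)$ be the value of $u(a)$ at the message $t$. Given $\tau$, the message $t$ has density $\|u_t\|^2$. It replaces $f$ by $u_t/\|u_t\|$, which lies in $H^1$ almost surely, and leaves $g$ unchanged. This completes the induction. It also gives, by the orthogonality in (9) and then by (7),

$$E[J_{k+1}\mid\tau]=J_k+\|W\|^2,$$

$$E[\mathcal D_{k+1}\mid\tau]=\mathcal D_k+\sum_j\|g\,\xi_j\cdot W\|^2\ \ge\ \mathcal D_k+\frac{c\|W\|^2}{J_k}.$$

By concavity of the logarithm,

$$E[\log J_{k+1}\mid\tau]-\log J_k\le\frac{\|W\|^2}{J_k}\le C\big(E[\mathcal D_{k+1}\mid\tau]-\mathcal D_k\big).\tag{10}$$

*Step 5: conclusion.* Let $J$ be the final value of $J_k$. Since $J_k\ge c$, we may take expectations in (10) and sum over $k$. With (8), this gives

$$E\log J\le C(1+\epsilon),$$

regardless of the number of messages.

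Given the full transcript, $\hat Z$ is fixed. For each $a$, apply (6) with $\psi$ equal to the first coordinate of $F(a,\cdot)-\hat Z$. The posterior mean-square error is then at least $c/J$. By Jensen's inequality,

$$\eta^2\ge c\,E[1/J]\ge c\,e^{-E\log J}\ge c\,e^{-C\epsilon}.\qquad■$$

*Corollary 7.* Let $x_i=(v_i,w_i)\in[-1,1]\times[1,2]$, and let $F=\sum_iv_i/\sum_iw_i$. There are absolute constants $c,C>0$ such that, on every 2-connected network with $n\ge4$ and for all $0<\eta<1$,

$$\frac{c\log(1/\eta)-C}{n}\le\epsilon^*(\eta)\le\frac{4\log(1/\eta)+1}{n}.$$

**Proof.** $F$ minimizes $\sum_i(\frac12w_iz^2-v_iz)$. Theorem 4, with $\alpha=\Lambda=R=m=1$, gives the upper bound.

For the lower bound, take a bond with $|A|=\lfloor n/2\rfloor$. For $a,b\in[-\frac16,\frac16]^2$, give each agent of $A$ the input $(0,\frac32)+na/|A|$. Give each agent of $B$ the input $(0,\frac32)+nb/|B|$. Both sides have at least $n/3$ agents. So a protocol with leakage $\epsilon$ yields a two-party protocol with leakage $3n\epsilon$ for

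$$\frac{a_1+b_1}{\frac32+a_2+b_2}.$$

This function does not depend on $n$. At the origin, $K_A$ and $K_B$ are the $a_2$- and $b_2$-axes. The mixed derivatives in $(a_2,b_1)$ and in $(b_2,a_1)$ both equal $-4/9$. The bond is therefore twisted, and Theorem 6 applies. ■

*Remark 2.* Consider least squares in any dimension, with $h_i=\frac12z^TG_iz-v_i^Tz$ and private $(G_i,v_i)$, where $G_i\succ0$. The direction $v$ that changes one agent's $(G_i,v_i)$ by $(I,F(x))$ lies in $K_{\{i\}}$. For $w$ supported on the other agents,

$$D^2F[v,w]=-\Big(\sum_jG_j\Big)^{-1}DF\,w.$$

So every bond is twisted, and Theorems 3 and 6 give $\epsilon^*(\eta)=\Theta(\log(1/\eta))$.

## 6. CLASSIFICATION OF TARGET FUNCTIONS

We now show that a function escaping the lower bounds has the form needed by the corresponding mechanism.

### *6.1 From Bonds to Arbitrary Sets*

*Lemma 8.* Let $\Gamma$ be a vector-valued function on ordered pairs of distinct vertices. Suppose

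$$\Gamma(i,k)-\Gamma(j,k)=\Gamma(i,l)-\Gamma(j,l)\tag{11}$$

whenever $\{i,j\}$ and $\{k,l\}$ are disjoint edges. Suppose also that $\mathcal G$ is 3-connected, or that $\mathcal G$ is 2-connected and $\Gamma$ is symmetric. Then (11) holds for all distinct $i,j,k,l$.

**Proof.** For an edge $\{i,j\}$, the difference $\Gamma(i,k)-\Gamma(j,k)$ is constant as $k$ ranges over a component of $\mathcal G-\{i,j\}$. Assume first that, for every edge, it has a single value $d(i,j)$. We show that $d$ sums to zero around every cycle.

In the 3-connected case, the sum telescopes if the cycle misses some vertex $k$. A cycle through all vertices has a chord, which splits it into two cycles that each miss a vertex.

In the symmetric case, label the cycle $0,1,\dots,t$. The path from $1$ to $t$, the edge $(t,0)$ and the edge $(0,1)$ contribute, respectively,

$$\Gamma(1,0)-\Gamma(t,0),\qquad\Gamma(t,1)-\Gamma(0,1),\qquad\Gamma(0,t)-\Gamma(1,t).$$

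These add up to zero.

Hence $d(i,j)=\theta_i-\theta_j$ for some vectors $\theta_i$. Since $\mathcal G-k$ is connected, $\Gamma(i,k)-\theta_i$ does not depend on $i$. This gives (11).

The initial assumption holds for 3-connected graphs and for cycles, since $\mathcal G-\{i,j\}$ is then connected. In a general 2-connected graph, each component of $\mathcal G-\{i,j\}$ has neighbors $i$ and $j$. So any two components meet a common cycle through $i$ and $j$. The symmetric case, applied to that cycle, shows that the difference has the same value on both components. Thus the assumption holds here too. ■

*Lemma 9.* Let $\mathcal G$ be 3-connected, or let it be 2-connected with $m=1$. If every bond is flat, then

$$D^2F[v,w]=0\quad\text{for all disjoint }A,B\subset\mathcal V\text{ and all }v\in K_A,\ w\in K_B.\tag{12}$$

**Proof.** Fix $x$, and let $e_i$ be a right inverse of $F_i$. The space $K_A$ is spanned by the spaces $K_{\{i\}}$ and the vectors $e_ip-e_jp$, with $i,j\in A$ and $p\in\mathbb R^m$. If $v$ or $w$ lies in some $K_{\{i\}}$, use flatness of the bond $(\{i\},\mathcal V\setminus\{i\})$.

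For the remaining case put $\Gamma(i,k)=D^2F[e_ip,e_kq]$. It is symmetric if $m=1$. It satisfies (11) on disjoint edges, because they extend to a bond. Lemma 8 finishes the proof. ■

### *6.2 Additive Structure*

The next lemma is a matrix form of the classical separability argument of Leontief (1947) and Goldman and Uzawa (1964).

*Lemma 10.* Let $G(x_1,\dots,x_t,y)\in\mathbb R^m$ be smooth on a product of open convex sets, with $t\ge3$. Suppose each Jacobian $G_i$ has rank $m$. Suppose that, for $i\ne j$, the row space of $(G_i,G_j)$ depends only on $(x_i,x_j)$. Then

$$G_i=\lambda\,D\varphi_i(x_i)\qquad(i=1,\dots,t)$$

for smooth maps $\varphi_i$ and an invertible matrix function $\lambda$. The $\varphi_i$ depend smoothly on any additional parameter, and they are analytic if $G$ is.

**Proof.** Using two different partners $j$, we see that the row space of $G_i$ depends only on $x_i$. Fix a base point $o$. Let $E_i(x_i)$ be $G_i^T$ with all other variables set to $o$. Then $P_i=G_iE_i$ is invertible everywhere.

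Changing variables other than $x_i,x_j$ multiplies $(G_i,G_j)$ on the left by an invertible matrix. So $P_j^{-1}G_i$ and $P_j^{-1}P_i$ depend only on $(x_i,x_j)$.

For $k\ne i$, let $p_i(x_i)=P_k(o)P_k^{-1}P_i$, with all variables except $x_i$ set to $o$. This does not depend on $k$, since $P_k^{-1}P_l$ does not depend on $x_i$ for $k,l\ne i$. Given $i\ne j$, choose a third index $k$ and set $x_k=o_k$. This gives $P_j^{-1}P_i=p_j^{-1}p_i$. So $\lambda=P_ip_i^{-1}$ does not depend on $i$.

The matrix $\omega_i=\lambda^{-1}G_i=p_jP_j^{-1}G_i$ depends only on $(x_i,x_j)$, for each $j\ne i$. It therefore depends only on $x_i$.

For fixed $y$, consider the form $\omega=\sum_i\omega_i\,dx_i=\lambda^{-1}dG$. Its derivative $d\omega=d(\lambda^{-1})\wedge dG$ vanishes on pairs of vectors in $\ker\omega$. Given $v,v'$ in block $i$, choose $w,w'$ in two further distinct blocks with $v+w,\ v'+w'\in\ker\omega$. Then

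$$0=d\omega(v+w,v'+w')=d(\omega_i\,dx_i)(v,v').$$

So $\omega_i\,dx_i$ is closed. Let $\varphi_i$ be its integral along segments from $o_i$. These formulas give the stated regularity. ■

We will use one more observation twice. Suppose the tangent $w$ of a curve always satisfies $D^2F[v,w]=0$ for all $v\in K_{\{i,j\}}$. Then the derivative of $(F_i,F_j)$ along the curve vanishes on the kernel of $(F_i,F_j)$, so it is a left multiple of $(F_i,F_j)$. This linear differential equation shows that

$$\text{the row space of }(F_i,F_j)\text{ is constant along the curve.}\tag{13}$$

*Lemma 11.* If (12) holds, then $F$ is an implicit average.

**Proof.** Near a given point, split $x_n=(u,y)$ so that $\partial_uF$ is invertible. Solve $F=z$ locally as $u=G(x_1,\dots,x_{n-1},y;z)$. Then $G_i=-(\partial_uF)^{-1}F_i$.

Varying the other arguments of $G$, with $x_i,x_j,z$ fixed, traces curves whose tangents lie in $K_{\mathcal V\setminus\{i,j\}}$. By (12) and (13), Lemma 10 applies to $G$, with $z$ as a parameter. Thus, locally,

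$$G=\Psi\Big(\sum_{i<n}\varphi_i(x_i,z),\,y,\,z\Big),$$

and the derivative $\lambda$ of $\Psi$ in its first argument is invertible.

Solve $u=\Psi(s,y,z)$ for $s$, and call the solution $-\varphi_n(x_n,z)$. Then $\Phi=\sum_i\varphi_i$ vanishes at $z=F(x)$. Differentiating in $x_1$ gives $\partial_z\Phi\,F_1=-D_{x_1}\varphi_1$. The right side has rank $m$, so $\partial_z\Phi$ is invertible. ■

*Lemma 12.* Let $m=1$ and let $\mathcal G$ be 2-connected. If (12) holds and no bond is twisted at an interior point of $X$, then $F$ is an explicit average.

**Proof.** Call $A\subsetneq\mathcal V$ *separable* if $D^2F[v,w]=0$ everywhere on $O$, for all $v\in K_A$ and all $w$ supported off $A$. For a nonseparable set this condition fails on a dense open subset of $O$, by analyticity. If both sides of a bond were nonseparable, the bond would thus be twisted at an interior point. So every bond has a separable side.

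Fix any $k\notin A$, and let $e_k$ be supported on $k$ with $F_ke_k=1$. Every $w$ supported off $A$ is a multiple of $e_k$ plus a vector of $K_{\mathcal V\setminus A}$. By (12), $A$ is therefore separable exactly when $D^2F[v,e_k]=0$ everywhere for all $v\in K_A$. This has two consequences:

- Subsets of separable sets are separable.
- A proper set of at least two agents is separable if it has a spanning tree of separable edges, because $K_A$ is the sum of the spaces $K_{\{i,j\}}$ over those edges.

Two disjoint edges extend to a bond, so at least one of them is separable. The nonseparable edges thus meet pairwise, and form a star (possibly empty) or a triangle. For a star, let $\ell$ be its center, or any vertex if it is empty. For a triangle, take a component of the remaining graph. It has two neighbors in the triangle; let $\ell$ be the third vertex.

In both cases $\mathcal G-\ell$ has a spanning tree of separable edges. So $\mathcal V\setminus\{\ell\}$ is separable, and so is every pair in it.

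By (13), Lemma 10 applies to $F$ on $O$, with $y=x_\ell$. It gives analytic $\varphi_i$ with $F_i=\lambda D\varphi_i$ for $i\ne\ell$. Put $S=\sum_{i\ne\ell}\varphi_i$. Locally $F=\Psi(S,x_\ell)$, with $\Psi$ analytic and $\partial_S\Psi=\lambda\ne0$.

To make this global, fix $x_\ell$ and join any two points by a chain of overlapping connected neighborhoods. The local functions $\Psi(\cdot,x_\ell)$ are analytic on intervals, and consecutive ones agree on a nonempty open set. The intersection of two intervals is connected. So, by induction and the identity theorem, they are restrictions of one analytic function. Hence $F$ depends only on $(S,x_\ell)$. Since $\lambda$ has constant sign, $\Psi$ is injective in $S$. ■

### *6.3 Main Results*

*Theorem 13.* *Assume A1–A4, with $m=1$ and $\mathcal G$ 2-connected. As $\eta\to0$,*

$$\epsilon^*(\eta)=\begin{cases}0&\text{if }F\text{ is an explicit average,}\\ \Theta(\log(1/\eta))&\text{if }F\text{ is an implicit but not an explicit average,}\\ \Theta(1/\eta)&\text{if }F\text{ is not an implicit average.}\end{cases}$$

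**Proof.** Theorem 3 gives the upper bounds.

If $F$ is not an implicit average, Lemmas 9 and 11 show that some bond is not flat. Lemma 5 gives $\Omega(1/\eta)$.

If $F$ is not an explicit average, Lemmas 9 and 12 show that some bond is not flat or is twisted at an interior point. Lemma 5 or Theorem 6 then gives $\Omega(\log(1/\eta))$. ■

*Theorem 14.* *Assume A1–A4, with any $m$ and $\mathcal G$ 3-connected. If $F$ is not an implicit average, then $\epsilon^*(\eta)=\Theta(1/\eta)$. Otherwise $\epsilon^*(\eta)=O(\log(1/\eta))$, and this is tight whenever some bond is twisted at an interior point.*

**Proof.** Theorem 3 gives the upper bounds. Lemmas 5, 9 and 11 give the first lower bound, and Theorem 6 gives the second. ■

*Remark 3.* All three cases of Theorem 13 occur. The geometric mean of positive inputs is an explicit average. The ratio in Corollary 7 has logarithmic leakage. For the third case take the unnormalized variance $F=\sum_ix_i^2-(\sum_ix_i)^2/n$, on a box where no $x_i$ equals the mean. On disjoint edges, take $v=(F_j,-F_i)$ and $w=(F_l,-F_k)$. Then

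$$D^2F[v,w]=-\tfrac8n(x_j-x_i)(x_l-x_k),$$

which is not identically zero. So the variance has leakage $\Theta(1/\eta)$.

## 7. DISCUSSION

Among scalar functions satisfying A4 on 2-connected networks, only explicit averages are free of a privacy–accuracy trade-off. For the other implicit averages, each further digit of accuracy costs a constant amount of leakage. For all remaining functions, leakage is inversely proportional to the error. The class of a function is the same on every 2-connected network, and masked sums attain the optimal rate in every class.

For optimization under the conditions of Subsection 3.4, with fixed constants, a fixed leakage budget allows an error exponentially small in the number of agents. Corollary 7 shows that the order of this exponent cannot be improved in general.

The results have limits. The constants in Theorems 13 and 14 depend on the function, its domain and the network. The classification does not cover functions whose Jacobian in some input loses rank. For $m\ge2$, it does not determine the exact rate of implicit averages with no twisted bond. Finally, the lower bounds require privacy against both sides of a bond, so they do not apply under an honest-majority assumption or against computationally bounded coalitions.
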